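# When Is the Hilbert Sinkhorn Divergence a Squared Hilbert Distance?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert Sinkhorn divergence (HSD) of Li et al. is entropic optimal transport between distributions mapped into a reproducing kernel Hilbert space (RKHS). It is used inside support vector machines as though it were a Hilbert distance. We ask which kernels justify this. If the RKHS is an algebra, in the sense that k² ⪯ γk, we prove that the debiased HSD is *exactly* a squared Hilbert distance for every regularization ε ≥ 5000γ. This covers Laplace and Matérn kernels, uniformly in dimension and bandwidth. Up to centering, the condition is necessary for a comparison with the mean embedding, and on finite spaces it is necessary for the Hilbert property at large ε. For Gaussian and rational quadratic kernels the property fails at every ε, because it permits only logarithmic growth at complex singularities. At the boundary lies the cost log cosh(x−y). Its least Hilbertian regularization is exactly 1, where we find the embedding in closed form.

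## 1. Introduction

A dissimilarity d gives positive definite kernels exp(−d/σ²) at all widths σ precisely when it is a squared Hilbert distance [3]. Transport costs usually lack this property. Li et al. [16] transport distributions inside an RKHS, add an entropic penalty, and exponentiate the result to classify images and persistence diagrams. They do not examine positive definiteness.

**Related work.** Earlier results fall into three groups. The first concerns infinite regularization. There the transport cost becomes Cuturi's negative definite independence kernel [7], and the debiased divergence [12] becomes a squared maximum mean discrepancy (MMD). At finite ε, Feydy et al. [11] prove that the debiased divergence is nonnegative and separates measures.

The second group builds substitutes. Examples are permanents and generating functions of transport polytopes [5, 6], finite feature maps [8], and potentials relative to a reference measure [2].

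The third group is geometric. Lavenant et al. [14] show that the square root of the Sinkhorn divergence can violate the triangle inequality. They replace it by a geodesic distance that is equivalent to a Hilbert norm, and [15] compares the two locally. None of these works embeds the divergence itself isometrically at a finite ε.

**Motivations.** In [16] the ground kernel is a free choice, and the HSD is written as a function of two mean embeddings. This suggests a question. For which kernels is the HSD a squared Hilbert distance, and when is that distance comparable to the one between the mean embeddings? The limit ε → ∞ does not decide this, since arbitrarily small perturbations can destroy positive definiteness.

**Contributions.** The answer depends on pointwise multiplication in the RKHS.

- For every algebra kernel we obtain an exact embedding at all large ε (Thm. 1), and we prove converses (Thm. 2).
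- We find an obstruction valid at every ε and for every smooth function of the divergence (Thm. 3). With Thm. 1, it settles the usual scale of spectral decay rates except at one critical exponent (Cor. 1).
- We solve a critical cost exactly and determine its least Hilbertian regularization (Thm. 4).

All proofs are in the supplement that follows the references.

## 2. Preliminary

Let 𝒳 be a Polish space and k a bounded continuous positive definite (p.d.) kernel, with RKHS ℋ and feature map φ. "Positive definite" allows zero eigenvalues. We write A ⪯ B if B − A is p.d. Products and powers of kernels are pointwise. By Schur's theorem, multiplication by a p.d. kernel preserves ⪯. Put

$$c(x,y)=\|\phi(x)-\phi(y)\|^2,\qquad \mathrm{MMD}(\mu,\nu)=\Big\|\int\phi\,d\mu-\int\phi\,d\nu\Big\|.$$

**Definition 1 (Hilbert Sinkhorn divergence).** *For μ, ν ∈ ℙ(𝒳) and ε > 0, the HSD [16, Eq. (8)] and its debiased version are*

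$$\mathcal S_\epsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\epsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),$$

$$\overline{\mathcal S}_\epsilon(\mu,\nu)=\mathcal S_\epsilon(\mu,\nu)-\tfrac12\mathcal S_\epsilon(\mu,\mu)-\tfrac12\mathcal S_\epsilon(\nu,\nu).$$

**Definition 2 (Hilbertian divergence).** *The divergence is Hilbertian if $\overline{\mathcal S}_\epsilon(\mu,\nu)=\|\Phi(\mu)-\Phi(\nu)\|^2$ for some map Φ from ℙ(𝒳) to a Hilbert space.*

By Schoenberg's theorem [3], this is equivalent to $\sum z_iz_j\overline{\mathcal S}_\epsilon(\mu_i,\mu_j)\le0$ whenever $\sum z_i=0$. It is also equivalent to $\exp(-\overline{\mathcal S}_\epsilon/\sigma^2)$ being p.d. for all σ. In the last condition one may use $\mathcal S_\epsilon$ instead, since the two kernels differ by a positive factor f(μ)f(ν).

**Definition 3 (Algebra kernel).** *We call k an algebra kernel if (1+k)² ⪯ C(1+k) for some C.*

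Equivalently, ℋ + ℝ is a reproducing kernel Hilbert algebra in the sense of Giannakis and Montgomery [13]: multiplication is bounded on its Hilbert tensor square.

For o ∈ 𝒳, the centered kernel $k_o(x,y)=\langle\phi(x)-\phi(o),\phi(y)-\phi(o)\rangle$ has the same cost and MMD as k. The kernels 1+k and $1+k_o$ dominate each other up to constants, and centering preserves ⪯. Hence

$$k\text{ is an algebra kernel}\iff k_o^2\preceq\gamma k_o\ \text{ for some }\gamma>0.\tag{1}$$

## 3. Hilbert embedding of the divergence

Section 3.1 reduces the transport problem to a scalar equation. Section 3.2 draws positivity from that equation.

### 3.1. Formulation

For a bounded continuous symmetric kernel L with inf L > −1, define

$$F_L(\mu,\nu)=\max_{\pi\in\Pi(\mu,\nu)}\int\log(1+L)\,d\pi-\mathrm{KL}(\pi\,|\,\mu\otimes\nu).$$

There is a coupling of the form

$$d\pi=a(x)b(y)(1+L(x,y))\,d\mu\,d\nu\tag{2}$$

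with log a and log b bounded [9]. Any such coupling is the unique maximizer, and $F_L=-\int\log a\,d\mu-\int\log b\,d\nu$. Indeed, another coupling π′ scores this value minus KL(π′|π).

Write D[A](μ,ν) = A(μ,μ) + A(ν,ν) − 2A(μ,ν). With β = 2/ε and $L=e^{\beta k}-1$, we have

$$\mathcal S_\epsilon(\mu,\nu)=\int k(x,x)\,d(\mu+\nu)-\epsilon F_L(\mu,\nu),\qquad \overline{\mathcal S}_\epsilon=\beta^{-1}D[F_L].\tag{3}$$

So the divergence is Hilbertian whenever $F_L$ is p.d.

Let $m_L(\mu,\nu)=\int L/(1+L)\,d\pi$, with π the maximizer. The function $t\mapsto F_{tL}$ is Lipschitz on [0,1] and vanishes at 0. Where it is differentiable, its derivative equals that of the objective with the maximizer held fixed. Therefore

$$F_L=\int_0^1 m_{tL}\,\frac{dt}{t}.\tag{4}$$

A *plane tree* is a rooted tree with ordered children. Those with n edges are counted by the Catalan number $\mathrm{Cat}_n\le4^n$. For such a tree T, let $t_T(\mu,\nu)$ be the integral of $\prod_{vw\in T}L(x_v,x_w)$, where vertices at even depth have law μ and the others have law ν. Put

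$$w_n=\sum_{|T|=n}t_T,\qquad s=w_1=\iint L\,d\mu\,d\nu.$$

**Proposition 1 (Tree equation).** *Suppose that $\int|L(x,\cdot)|\,d(\mu+\nu)\le1/20$ for all x. If m ∈ [−½, ½] solves*

$$m=m^2+s+\sum_{n\ge2}(-1)^{n-1}w_n(1-m)^{1-n},\tag{5}$$

*then $m=m_L(\mu,\nu)$.*

The expansion behind (5) is the one familiar from quadratic vector equations in random matrix theory [1].

### 3.2. Exact embedding

Without its last sum, (5) is solved by a Catalan series in s, which is p.d. The tree terms have no definite sign. The algebra condition lets the Catalan series absorb them at all orders at once.

**Proposition 2 (Positivity).** *If L is p.d. and $L^2\preceq48^{-2}L$, then $m_L\succeq\frac{16}{17}s$ and $D[m_L]\le1.08\,D[s]$.*

**Theorem 1 (Exact embedding).** *If k² ⪯ γk and ε ≥ 5000γ, then $\overline{\mathcal S}_\epsilon$ is Hilbertian on ℙ(𝒳), and*

$$0.9\,\mathrm{MMD}^2\le\overline{\mathcal S}_\epsilon\le1.1\,\mathrm{MMD}^2.\tag{6}$$

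Thus Φ(μ) is a bi-Lipschitz function of the mean embedding of μ. The constant 5000 is not optimized.

**Remark.** Some lower bound on ε is needed. Take the four corners of a square, with cost A along a side and B > A along a diagonal. Give weight 1 to the uniform measure on the endpoints of each side, and −2 to that on each diagonal. As ε → 0, Schoenberg's sum tends to 4 min(B, 2A) − 4A > 0.

## 4. Theoretical properties

We now study *necessity*, *complex singularities* and the *critical case*. All three use the following expansion.

**Proposition 3 (Expansion at a Dirac mass).** *Suppose L(o,·) = 0. Let ζ, ζ′ be small nonnegative measures on a fixed finite set, and put $\mu=(1-|\zeta|)\delta_o+\zeta$ and $\nu=(1-|\zeta'|)\delta_o+\zeta'$. Then $F_L(\mu,\nu)$ is analytic at ζ = ζ′ = 0 and vanishes if either measure does. Up to terms of degree at least three in ζ or in ζ′,*

$$F_L=s+\tfrac12s^2-\tfrac12\int L(x,y)L(x',y)-\tfrac12\int L(x,y)L(x,y')+\int L(x,y)L(x',y)L(x',y').\tag{7}$$

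*In each integral, the variables x, x′ that appear are integrated against ζ, and y, y′ against ζ′.*

### 4.1. Necessity

**Theorem 2 (Characterization).** *The following are equivalent.*

*(a) k is an algebra kernel.*

*(b) For all large ε, $\overline{\mathcal S}_\epsilon$ is Hilbertian and satisfies (6).*

*(c) For some ε and C, $\overline{\mathcal S}_\epsilon\le C\,\mathrm{MMD}^2$ on ℙ(𝒳).*

*If 𝒳 is finite, they are also equivalent to each of the following.*

*(d) $\overline{\mathcal S}_\epsilon$ is Hilbertian for an unbounded set of ε.*

*(e) The distinct points of φ(𝒳) are affinely independent.*

The proof also gives a rigidity statement. If $\overline{\mathcal S}_\epsilon\le1.0002\,\mathrm{MMD}^2$ for all pairs of measures, then $\overline{\mathcal S}_\epsilon$ is exactly Hilbertian at that same ε.

### 4.2. Complex singularities

Suppose 𝒳 contains a segment on which c(x,y) = g(x−y), where

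$$g(t)=b_0t^2+\int(1-\cos\omega t)\,\Lambda(d\omega)\not\equiv0,\qquad b_0\ge0,\quad\Lambda\ge0.$$

This includes the linear kernel and every stationary kernel that is nonconstant along the segment. The growth of g in the imaginary direction is measured by

$$h(t)=-g(it)=b_0t^2+\int(\cosh\omega t-1)\,\Lambda(d\omega).$$

**Theorem 3 (Logarithmic growth).** *Let h be finite on [0,R), where 0 < R ≤ ∞. Let Ψ: ℝ → ℝ be smooth and not constant on any interval [0,δ]. If $\Psi(\overline{\mathcal S}_\epsilon)$ is p.d. for some ε, even just on measures with at most two atoms, then*

$$R<\infty\quad\text{and}\quad h(t)=O\Big(\log\frac1{R-t}\Big)\ \text{ as }t\uparrow R.$$

The Gaussian and linear kernels have R = ∞. The rational quadratic kernels $(1+\|x-y\|^2/\tau^2)^{-\alpha}$ have a power singularity at R = τ. For all of them, no choice of ε and Ψ gives a p.d. kernel.

### 4.3. The critical case

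Logarithmic growth does occur. On a nondegenerate compact interval, consider

$$k(x,y)=-\tfrac12\log(1-\tanh x\tanh y),\qquad c(x,y)=\log\cosh(x-y).$$

Here h(t) = −log cos t. This is not an algebra kernel: in powers of tanh x tanh y, the coefficients of k have order 1/n and those of k² have order (log n)/n. Define

$$H_\mu(z)=\frac12\int\frac{1+z\tanh x}{1-z\tanh x}\,d\mu(x).$$

**Theorem 4 (Critical cost).** *For the cost log cosh(x−y), $\overline{\mathcal S}_\epsilon$ is not Hilbertian for any ε < 1. It is Hilbertian at ε = 1, where*

$$\overline{\mathcal S}_1(\mu,\nu)=\frac1{4\pi}\int_0^{2\pi}\!\!\int_0^\infty\Big|e^{-tH_\mu(e^{i\theta})}-e^{-tH_\nu(e^{i\theta})}\Big|^2\,\frac{dt}{t^2}\,d\theta.\tag{8}$$

## 5. Applications

### 5.1. Standard kernels and costs

**Corollary 1 (Spectral transition).** *Let k be stationary on ℝᵈ, with integrable spectral density $\hat k(\omega)\asymp(1+|\omega|)^{-r}e^{-b|\omega|^a}$, where a ≥ 0 and b > 0.*

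- *If a < 1, or if a = 1 and r > (d+1)/2, then $\overline{\mathcal S}_\epsilon$ is Hilbertian for all large ε.*
- *If a > 1, or if a = 1 and r < (d+1)/2, then it is Hilbertian for no ε.*

The transition therefore lies inside the class of analytic kernels.

**Corollary 2 (Dimension-free thresholds).** *For the Laplace kernel $e^{-\|x-y\|/\tau}$, $\overline{\mathcal S}_\epsilon$ is Hilbertian when ε ≥ 10⁴. For the Matérn kernel of smoothness ρ with k(x,x) = 1, it is Hilbertian when $\epsilon\ge5000\cdot2^{\rho+2}$. Both statements hold on all of ℝᵈ, for every dimension and bandwidth.*

**Corollary 3 (Power costs).** *On a compact subset of ℝᵈ with nonempty interior, the debiased Sinkhorn divergence with cost ‖x−y‖ᵖ, p > 0, is Hilbertian for some ε if and only if p < 2. In that case every large ε works.*

### 5.2. Images and persistence diagrams

The classifiers of [16, Eqs. (19), (23)] use the square of the biased divergence.

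**Proposition 4 (The squared exponent).** *If c is not identically zero, then $\exp(-\mathcal S_\epsilon^2/\sigma^2)$ is not p.d. on ℙ(𝒳) for any ε and σ.*

The natural repair is $\exp(-\mathcal S_\epsilon/\sigma^2)$. For normalized persistence diagrams with the Gaussian ground kernel of [16], it is still indefinite for every ε and σ, by Thm. 3. With a Laplace ground kernel and ε ≥ 10⁴, it is p.d. for every σ. On a fixed pixel grid the Gaussian kernel is strictly p.d., so Thm. 2 applies, with a threshold that depends on the grid.

## 6. Conclusion

Multiplication in the RKHS determines whether the strongly regularized HSD is a squared Hilbert distance comparable to MMD². Two cases remain undecided. We do not know whether (d) implies (a) in Thm. 2 on infinite spaces, and the cost log cosh with ε > 1 is the natural test. We also do not settle the exponent r = (d+1)/2 in Cor. 1. Our thresholds are far above the values used in practice, and we make no claim about classification accuracy.

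## Supplement

### A. Proofs for Section 3

**Proof of Proposition 1.** Cutting the first edge at the root splits a plane tree into an ordered pair of plane trees. Exchanging the pair exchanges the two parities, so $w_n$ is symmetric in μ and ν.

Put λ = 1/(1−m) ≤ 2. Let $t_T(x)$ be the tree integral with the root fixed at x, equal to 1 for the one-vertex tree. Define

$$\alpha(x)=\sum_T(-\lambda)^{|T|}t_T(x),$$

and define α′ in the same way with μ and ν exchanged. Integrating from the leaves gives $|t_T(x)|\le20^{-|T|}$. So both series converge absolutely and lie within 2/3 of 1. Cutting the first edge gives

$$\alpha(x)\Big(1+\lambda\int L(x,y)\alpha'(y)\,d\nu(y)\Big)=1,\tag{9}$$

and symmetrically for α′.

Equation (5) says that $m=\sum_{n\ge1}(-1)^{n-1}\lambda^nw_n$. Hence ∫α dμ = ∫α′ dν = 1 − m. Together with (9), this shows that λα(x)α′(y)(1+L) dμ dν is a coupling. It has the form (2), so

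$$m_L=\lambda\iint\alpha L\alpha'\,d\mu\,d\nu=\int(1-\alpha)\,d\mu=m.\qquad∎$$

**Lemma 1.** *Let L be p.d. with L² ⪯ ηL. Let T have n ≥ 1 edges, i even vertices and j odd vertices. Then*

$$\pm\big(t_T(\mu,\nu)+t_T(\nu,\mu)\big)\preceq\eta^{(n-1)/2}(s^i+s^j).$$

**Proof.** Let ψ be a feature map of L. In a tensor product with one factor for each edge, put

$$U(\mu)=\bigotimes_{v\text{ even}}\int\psi^{\otimes\deg v}d\mu,\qquad V(\mu)=\bigotimes_{v\text{ odd}}\int\psi^{\otimes\deg v}d\mu.$$

Then $t_T(\mu,\nu)=\langle U(\mu),V(\nu)\rangle$. Since $L^d\preceq\eta^{d-1}L$ and the degrees of the even vertices sum to n,

$$\langle U(\mu),U(\nu)\rangle=\prod_{v\text{ even}}\iint L^{\deg v}d\mu\,d\nu\preceq\eta^{n-i}s^i.$$

Likewise the Gram kernel of V is at most $\eta^{n-j}s^j$. The Gram kernel of θU ∓ θ⁻¹V is p.d. Take $\theta^2=\eta^{(i-j)/2}$ and use i + j = n + 1. ∎

Let $y(q)=(1-\sqrt{1-4q})/2$. This series has nonnegative coefficients and satisfies y = q + y².

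**Lemma 2.** *Let Q be p.d. with |Q| < 1/4, and put Y = y(Q). If $P(t)=\sum_{j\ge1}p_jt^j$ has nonnegative coefficients and P′(½) < ∞, then*

$$P(Y)\preceq P'(0)\,Q+P'(\tfrac12)\,Y^2.$$

**Proof.** By Lagrange inversion, the coefficient of qⁿ in yʲ is $\frac jn\binom{2n-j-1}{n-1}$ for n ≥ j. Raising j by one multiplies the binomial by (n−j)/(2n−j−1) ≤ ½. Hence $Y^j\preceq j2^{1-j}Y^2$ for j ≥ 2. For j = 1 use Y = Q + Y², and sum over j. ∎

**Proof of Proposition 2.** Put η = 48⁻². The hypothesis gives L(x,x) ≤ η. So |L| ≤ η and $|w_n|\le(4\eta)^n$. For a kernel Q on ℙ(𝒳) with |Q| ≤ 1/100, define pointwise

$$Y=y(Q),\qquad\lambda=(1-\tfrac43Y)^{-1},\qquad E=\sum_{n\ge2}(-1)^{n-1}w_n\lambda^{n-1},$$

$$\Gamma(Q)=\tfrac23\big(s+E+\tfrac16Q+\tfrac49Y^2\big).$$

*Step 1: the fixed point.* Fix (μ,ν) and regard these quantities as functions of Q ∈ I = [−1/100, 1/100]. We have |Y| ≤ 1/50, |Y′| ≤ 2, 0 < λ ≤ 2 and |λ′| ≤ 3. Thus |E| and |E′| are below 10⁻⁴. It follows that |Γ′| < ½ and |Γ(0)| < 1/200, so Γ is a contraction of I. Its fixed point satisfies

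$$\tfrac43Q=s+E+\tfrac49Y^2.\tag{10}$$

Since Q = Y − Y², this is (5) for m = 4Y/3. By Prop. 1, $m_L=4Y/3$ at the fixed point.

*Step 2: the error bound.* We claim that

$$Q\succeq\tfrac23s\quad\Longrightarrow\quad\pm E\preceq\tfrac1{12}Q+\tfrac49Y^2.\tag{11}$$

Under the hypothesis, Y and λ are p.d. and $s\preceq\frac32Q\preceq\frac32Y$. For n ≥ 2 and 1 ≤ i ≤ n, we get

$$s^i\lambda^{n-1}\preceq\tfrac32Q\,(\tfrac32Y)^{i-1}\lambda^{n-1}=P(Y),\qquad P(t)=(\tfrac32t)^i\,\frac{1-t}{(1-\frac43t)^{n-1}}.$$

The series P has nonnegative coefficients, because (1−t)/(1−4t/3) does. Moreover P′(0) ≤ 3/2, and

$$P'(\tfrac12)=\tfrac12(\tfrac34)^i\,3^{n-1}\big(2(i-1)+4(n-1)\big)\le2(n-1)3^{n-1}.$$

Apply Lemmas 1 and 2, and use $\mathrm{Cat}_n\le2\cdot4^{n-2}$ for n ≥ 2:

$$\pm E\preceq\sum_{n\ge2}\frac{2\cdot4^{n-2}}{48^{n-1}}\Big(\tfrac32Q+2(n-1)3^{n-1}Y^2\Big)=\tfrac3{44}Q+\tfrac49Y^2.$$

This proves (11).

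*Step 3: positivity.* By (11), $Q\succeq\frac23s$ implies $\Gamma(Q)\succeq\frac23s$. Iterate from $Q=\frac23s$. Pointwise limits preserve ⪯, so the fixed point satisfies $Q\succeq\frac23s$, and (11) applies to it. Inserting (11) into (10) gives

$$\tfrac{17}{12}Q\succeq s,\qquad\tfrac54Q\preceq s+\tfrac89Y^2.$$

The first inequality yields $m_L\succeq\frac43Q\succeq\frac{16}{17}s$. The second yields $\frac54Y\preceq s+3Y^2$.

Since $|m_L|\le\eta/(1-\eta)$, we have |Y| ≤ η. Applying ‖v⊗v − v′⊗v′‖ ≤ (‖v‖+‖v′‖)‖v−v′‖ to features of Y gives D[Y²] ≤ 4ηD[Y]. Hence

$$D[m_L]\le\frac{4/3}{5/4-12\eta}\,D[s]\le1.08\,D[s].\qquad∎$$

**Proof of Theorem 1.** We have βγ ≤ 1/2500 and $k^n\preceq\gamma^{n-1}k$. So $L=e^{\beta k}-1$ satisfies

$$\beta k\preceq L\preceq1.001\,\beta k,\qquad L^2\preceq1.003\,\beta^2\gamma k\preceq48^{-2}L.$$

Prop. 2 applies to tL for every t ∈ (0,1]. By (4), $F_L\succeq\frac{16}{17}s\succeq0$ and $D[F_L]\le1.08\,D[s]$. Also β MMD² ≤ D[s] ≤ 1.001β MMD². Now use (3). ∎

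### B. Proofs for Section 4

We repeatedly use a classical principle, which underlies Calabi's embedding criterion [4].

**(T)** Let G((p,x),(q,y)) be p.d. and smooth in p, q ∈ [0,δ)ᴺ. Then its Taylor coefficients $G_{ij}(x,y)$ at p = q = 0 form a p.d. kernel in ((i,x),(j,y)).

This holds because the coefficients are limits of normalized forward differences.

**Proof of Proposition 3.** As L(o,·) = 0, the tree integrals involve only ζ and ζ′. Each $w_n$ is homogeneous of total degree n+1 and has positive degree in both measures. By the implicit function theorem, (5) for tL has a small analytic solution, uniformly for t ∈ [0,1]. By Prop. 1 this solution is $m_{tL}$. It vanishes if t, ζ or ζ′ does.

Up to the discarded terms, (5) gives

$$m_{tL}=ts+t^2s^2-t^2w_2+t^3w_3.$$

Of the five plane trees with three edges, two are stars, which are discarded, and three are paths. Integrating as in (4) gives (7). ∎

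**Proof of Theorem 2.** Replace k by $k_o$, so that φ(o) = 0. Then (a) ⇒ (b) follows from (1) and Thm. 1. Clearly (b) implies (c) and (d).

*(c) ⇒ (a).* Apply Prop. 3 to tζ and tζ′, and put ξ = ζ − ζ′. Then

$$\overline{\mathcal S}_\epsilon=\frac{t^2}\beta\iint L\,d\xi\,d\xi+O(t^3),\qquad\mathrm{MMD}^2=t^2\iint k\,d\xi\,d\xi.$$

Here ξ is an arbitrary finitely supported signed measure, so L ⪯ Cβk. Since L ⪰ βk + β²k²/2, we obtain k² ⪯ (C−1)εk. With Thm. 1, this also proves the rigidity statement.

From now on let 𝒳 be finite.

*(a) ⇔ (e).* In finite dimension, (a) says that ℋ + ℝ is closed under products. This space separates the points of φ(𝒳). So it is an algebra exactly when it contains every function on φ(𝒳), which is (e).

*(d) ⇒ (a).* Let $M_j=\int\phi^{\otimes j}d\mu$. The central moments of φ are

$$V_2=M_2-M_1^{\otimes2},\qquad V_3=\mathrm{Sym}\big(M_3-3M_2\otimes M_1+2M_1^{\otimes3}\big),$$

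$$V_4=\mathrm{Sym}\big(M_4-4M_3\otimes M_1+6M_2\otimes M_1^{\otimes2}-3M_1^{\otimes4}\big).$$

Put $W=V_4-V_2\otimes V_2$. Primes denote the same quantities for ν.

Let μ and ν have full support. Write π = (1+f) μ⊗ν. Let J be the orthogonal projection of L²(μ⊗ν) onto functions with mean zero in each variable, and let $\kappa=Jk=\langle\phi(x)-M_1,\phi(y)-M_1'\rangle$. Then

$$F_L=\beta\langle M_1,M_1'\rangle+\max_{f=Jf}\mathbb E_{\mu\otimes\nu}\big[\beta\kappa f-(1+f)\log(1+f)\big].$$

The optimality condition is J log(1+f) = βκ. The implicit function theorem gives $f=\beta\kappa+\frac12\beta^2J(\kappa^2)+O(\beta^3)$. Also $\mathbb E\kappa^j=\langle V_j,V_j'\rangle$ for j ≥ 2, and $\mathbb E[J(\kappa^2)^2]=\langle W,W'\rangle$. Substituting,

$$F_L=\beta\langle M_1,M_1'\rangle+\tfrac{\beta^2}2\langle V_2,V_2'\rangle+\tfrac{\beta^3}6\langle V_3,V_3'\rangle+\tfrac{\beta^4}8\langle W,W'\rangle-\tfrac{\beta^4}{12}\langle V_4,V_4'\rangle+O(\beta^5).\tag{12}$$

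Suppose (a) fails. We construct a test that detects only the negative term of (12).

Let Z be the space of signed measures of mass zero. Each $M_j$ is linear in $\mu-\delta_o\in Z$. By (1) and finite dimension, some ξ ∈ Z has M₁(ξ) = 0 and N := M₂(ξ) ≠ 0. Put Σ = Sym(N⊗N). It is nonzero, since its quartic form is ⟨Nv,v⟩². Let B be a linear right inverse of the surjection M₁: Z → ℋ.

Define a linear functional ℓ on polynomials of degree at most four on Z. It vanishes in degrees zero and one. On a product of j linear forms, it evaluates their tensor product at the symmetric tensor $\Theta_j$, where

$$\Theta_2=\xi\otimes\xi,\qquad\Theta_3=\tfrac32\,\mathrm{Sym}(\xi\otimes B^{\otimes2}N),\qquad\Theta_4=\tfrac34B^{\otimes4}\Sigma.$$

Since M₁(ξ) = 0, the functional kills 1, M₁, V₂, V₃ and M₃⊗M₁. Furthermore,

$$\ell(M_2^{\otimes2})=N\otimes N,\qquad\ell(M_2\otimes M_1^{\otimes2})=\ell(M_1^{\otimes2}\otimes M_2)=\tfrac12N\otimes N,\qquad\ell(M_1^{\otimes4})=\tfrac34\Sigma.$$

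Hence ℓ(V₄) = ℓ(V₂⊗V₂) = ¾Σ, and ℓ(W) = 0.

A polynomial is determined by its values on the open simplex. So ℓ is a finite combination of evaluations at fully supported measures $\mu_i$, with weights $z_i$ summing to ℓ(1) = 0. By (12),

$$\sum z_iz_jF_L(\mu_i,\mu_j)=-\tfrac3{64}\beta^4\|\Sigma\|^2+O(\beta^5).$$

By (3), Schoenberg's sum is positive for all large ε. Thus (d) fails. ∎

**Proof of Theorem 3.** Identify the segment with [0,l] and center k at 0. Then

$$K(x,y):=1+L(x,y)=\exp\big((g(x)+g(y)-g(x-y))/\epsilon\big).$$

First, Ψ′(0) ≠ 0. Otherwise the features of $\delta_x$ and $\delta_y$ would have squared distance 2Ψ(0) − 2Ψ(g(x−y)) = O(|x−y|⁴). They would then be constant along the segment, forcing Ψ to be constant on some [0,δ].

*Step 1: a matrix inequality.* Evaluate $\Psi(\overline{\mathcal S}_\epsilon)$ at $(1-p)\delta_0+p\delta_x$ and $(1-q)\delta_0+q\delta_y$. By (7), modulo p³ and q³,

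$$\overline{\mathcal S}_\epsilon/\epsilon=\tfrac12p^2L(x,x)+\tfrac12q^2L(y,y)-pqL+\tfrac12(p^2q+pq^2)L^2-p^2q^2(L^3+\tfrac12L^2),$$

where L = L(x,y). Put A = −εΨ′(0) and B = ε²Ψ″(0)/2. The Taylor coefficients of $\Psi(\overline{\mathcal S}_\epsilon)$ are

$$G_{11}=AL,\qquad G_{12}=G_{21}=-\tfrac A2L^2,$$

$$G_{22}=A(L^3+\tfrac12L^2)+B\big(L^2+\tfrac12L(x,x)L(y,y)\big).$$

By (T), they form a p.d. kernel on {1,2} × [0,l].

*Step 2: continuation.* These functions are holomorphic on Ω × Ω, where Ω = {|Im z| < R/2}. Use the coordinate tanh(πz/2R), which maps Ω onto the unit disc, or z itself if R = ∞. In this coordinate the Taylor series converge on all of Ω × Ω, and their coefficient matrix is p.d. by (T). Hence $G_{ij}(z,\bar w)$ is p.d. on {1,2} × Ω. In particular,

$$|G_{12}(z,\bar w)|^2\le G_{11}(z,\bar z)\,G_{22}(w,\bar w).$$

Take z = iu/2 and w = iv/2 with 0 ≤ v < u < R. Since h is convex and h(0) = 0,

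$$\epsilon\log K(z,\bar w)=h(\tfrac{u+v}2)-h(\tfrac u2)-h(\tfrac v2)\ge0.$$

Likewise $K(z,\bar z)\ge1$ and $K(w,\bar w)\ge1$, while $L(w,w)=L(\bar w,\bar w)\in[-1,0]$. Therefore

$$K(z,\bar w)^4\le C_0\,K(z,\bar z)\,K(w,\bar w)^3,$$

with C₀ independent of u and v. Taking logarithms gives, for some C > 0,

$$4h(\tfrac{u+v}2)\le h(u)+3h(v)+2h(\tfrac u2)-2h(\tfrac v2)+C.$$

The function h′ is convex on [0,R) and vanishes at 0, so h′(t/2) ≤ h′(t)/2. Integrating this from v to u, we arrive at

$$4h(\tfrac{u+v}2)\le\tfrac32h(u)+\tfrac52h(v)+C.\tag{13}$$

*Step 3: growth.* If h is bounded on [0,R), then R < ∞ by convexity, and we are done. Otherwise define $t_n$ by $h(t_n)=2Cn$. Then $t_n\uparrow R$, and the gaps $d_n=t_{n+1}-t_n$ are nonincreasing.

Apply (13) with $v=t_n$ and $u=t_{n+5}$. It shows that their midpoint is at most $t_{n+2}$. Hence

$$3d_{n+4}\le t_{n+5}-t_{n+2}\le t_{n+2}-t_n\le2d_n.$$

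The gaps decay geometrically. So R is finite and $R-t_n$ decays geometrically, while $h(t_n)$ grows linearly. This is the claimed bound. ∎

**Proof of Theorem 4.** Use the coordinates u = tanh x and v = tanh y, so that $1+L=(1-uv)^{-1/\epsilon}$.

*The case ε = 1.* With a and b as in (2), put

$$A(z)=\int\frac{a(u)}{1-uz}\,d\mu,\qquad B(z)=\int\frac{b(v)}{1-vz}\,d\nu.$$

Both are holomorphic near the closed unit disc and have positive real part there. The marginal conditions read a(u)B(u) = 1 and b(v)A(v) = 1. For |z| = 1, integrate the identity

$$\frac{1-uv}{(1-uz)(1-v\bar z)}=\frac1{1-uz}+\frac1{1-v\bar z}-1$$

against π. This gives the Wiener–Hopf factorization

$$A(z)B(\bar z)=H_\mu(z)+\overline{H_\nu(z)}=:G(z).$$

Write ⟨·⟩ for the mean over the unit circle. For f holomorphic near the closed disc, Cauchy's formula gives $\langle f(z)G\rangle=\int f\,d\nu$ and $\langle f(\bar z)G\rangle=\int f\,d\mu$. With principal branches, $\log G=\log A(z)+\log B(\bar z)$. Hence

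$$\langle G\log G\rangle=\int\log A\,d\nu+\int\log B\,d\mu=F_L(\mu,\nu).$$

For Re w > 0,

$$w\log w=w-1+\int_0^\infty\big(e^{-tw}-e^{-t}+t(w-1)e^{-t}\big)\frac{dt}{t^2},$$

since both sides vanish at 1 and have derivative 1 + log w. We have Re G > 0, so we may insert this into

$$2\overline{\mathcal S}_1=F_L(\mu,\mu)+F_L(\nu,\nu)-F_L(\mu,\nu)-F_L(\nu,\mu).$$

The terms affine in G cancel, and (8) remains.

*The case ε < 1.* Translate the interval so that it starts at 0. Suppose $\overline{\mathcal S}_\epsilon$ is Hilbertian. As $F_L(\cdot,\delta_0)=0$, polarization in (3) shows that $F_L$ is p.d.

Put θ = 1/ε. Then $L=\sum_{n\ge1}l_n(uv)^n$ with $l_n=\theta(\theta+1)\cdots(\theta+n-1)/n!$. Let ζ have two atoms, and write $\zeta_j=\int u^j\,d\zeta$. Apply (T) first to the masses and then to the positions. The part of (7) that has, on each side, degree two in the masses and degree four in the positions must be p.d.

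In the linearly independent polynomials ζ₁ζ₃ and ζ₂², this part has matrix

$$\begin{pmatrix}l_1l_3+l_1^2l_2&l_1^2l_2\\ l_1^2l_2&\frac12l_2^2\end{pmatrix}.$$

Its determinant is

$$\tfrac12l_1l_2^2\,(l_3+l_1l_2-2l_1^3)=\tfrac16\theta^2l_2^2\,(1-\theta)(1+4\theta).$$

This is negative for θ > 1, a contradiction. ∎

### C. Proofs for Section 5

The convolution estimates below are of the standard kind for subconvolutive weights [10, 13].

**Proof of Corollary 1.** If $\hat k*\hat k\le\gamma\hat k$, then k² ⪯ γk and Thm. 1 applies. By symmetry, it suffices to estimate the convolution over |ω′| ≤ |ω−ω′|. In this region |ω−ω′| ≥ |ω|/2. Up to a constant, the ratio $\hat k(\omega-\omega')/\hat k(\omega)$ is then at most:

- 1, if a = 0, where integrability forces r > d;
- $(1+|\omega'|)^{|r|}e^{ab|\omega'|^a}$, if 0 < a < 1, because $|\omega|^a\le|\omega-\omega'|^a+a|\omega'|^a$;
- $e^{b\langle\omega',e\rangle}$ with e = ω/|ω|, if a = 1 and r ≥ 0.

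The first two bounds are integrable against $\hat k(\omega')$. For a = 1 and b/2 ≤ t ≤ b, polar coordinates give

$$\int e^{t\langle\omega,e\rangle}\hat k(\omega)\,d\omega\asymp1+\int_1^\infty\varrho^{(d-1)/2-r}e^{-(b-t)\varrho}\,d\varrho.$$

This is finite at t = b if r > (d+1)/2, which completes the first claim.

If a = 1 and r < (d+1)/2, the same formula gives $h(t)\asymp(b-t)^{r-(d+1)/2}$ as t ↑ b. If a > 1, then h is finite everywhere. In both cases apply Thm. 3 with Ψ(t) = e⁻ᵗ. ∎

**Proof of Corollary 2.** If $k=\int_0^\infty e^{-u\|x-y\|^2/\tau^2}f(u)\,du$ and f∗f ≤ γf, then k² ⪯ γk in every dimension.

The kernel $e^{-t\|x-y\|/\tau}$ has mixing density $f_t(u)=\frac t{2\sqrt\pi}u^{-3/2}e^{-t^2/4u}$. Here f₁∗f₁ = f₂ ≤ 2f₁, so γ = 2.

Up to scaling of the bandwidth, the Matérn kernel has mixing density $f(u)=u^{-\rho-1}e^{-1/u}/\Gamma(\rho)$. Then

$$f*f(u)\le2\sup_{[u/2,u]}f\le2^{\rho+2}f(u).$$

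Apply Thm. 1. ∎

**Proof of Corollary 3.** For p > 2, the square root of the divergence violates the triangle inequality on Dirac masses. The case p = 2 follows from Thm. 3.

Let p < 2. The cost comes from $k=\frac12(\|x\|^p+\|y\|^p-\|x-y\|^p)$. For finitely supported ξ of mass zero,

$$\iint k\,d\xi\,d\xi=C_{d,p}\int|\hat\xi(\omega)|^2|\omega|^{-d-p}\,d\omega.$$

Let k′ have spectral density $(1+|\omega|^2)^{-(d+p)/2}$. By the proof of Cor. 1 it is an algebra kernel. Its quadratic form is bounded by a multiple of the one above, and the two integrands are comparable on |ω| ≥ 1.

Let χ be a smooth compactly supported function equal to 1 on 𝒳. For |ω| ≤ 1, the function $\chi(x)(e^{-i\langle\omega,x\rangle}-1)$ has norm O(|ω|) in the Sobolev space of order (d+p)/2, which is the RKHS of k′. Hence

$$|\hat\xi(\omega)|^2\le C|\omega|^2\iint k'\,d\xi\,d\xi.$$

Since $|\omega|^{2-d-p}$ is integrable near 0, the kernels $k_o$ and $k'_o$ dominate each other up to constants. By (1), k is an algebra kernel, and Thm. 2 applies. ∎

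**Proof of Proposition 4.** Choose o and x with c₀ = c(o,x) > 0, center k at o, and put $\mu=(1-t)\delta_o+t\delta_x$. By (3) and Prop. 3,

$$\mathcal S_\epsilon(\delta_o,\delta_o)=0,\qquad\mathcal S_\epsilon(\mu,\delta_o)=tc_0,\qquad\mathcal S_\epsilon(\mu,\mu)=2tc_0+O(t^2).$$

The matrix of $\exp(-\mathcal S_\epsilon^2/\sigma^2)$ on $\{\delta_o,\mu\}$ has determinant −2t²c₀²/σ² + O(t³). This is negative for small t > 0. ∎
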